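\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\proj}{\mathsf{P}^\perp}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\,\mathrm{d}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\begin{document}

\title{A converse to cone collapse in Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Transformers, self-attention, clustering, Wendel's theorem, controllability}

\begin{abstract}
Self-attention with identity values drives tokens that start in an open hemisphere to a single point, whatever the query and key matrices. We show that almost every other prompt escapes this fate for suitable query and key matrices. The probability that $n$ random tokens in dimension $d$ cluster regardless of the weights is therefore given exactly by Wendel's formula, and drops from one to zero at $n=2d$. For unnormalized attention, one choice of weights serves nearly all the remaining prompts at once, and can implement any equivariant map on them.
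\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Outline}

Geshkovski, Letrouit, Polyanskiy and Rigollet \cite{GLPR} describe the $n$ tokens processed by a Transformer as particles on the sphere $\Sp$, with depth as time, and prove in several regimes that all particles converge to one point. Most of their results assume $Q^\top K=V=I_d$ for the query, key and value matrices. Their \emph{cone collapse} lemma \cite[Lemma 6.4]{GLPR} is an exception: if $V=I_d$ and the tokens start in an open hemisphere, they cluster for \emph{all} $Q$ and $K$, at every temperature. By Wendel's theorem \cite{Wendel}, independent uniform tokens lie in a hemisphere with probability
\[
p_{n,d}=2^{-(n-1)}\sum_{k=0}^{d-1}\binom{n-1}{k}.
\]
Thus, for arbitrary $Q$ and $K$, clustering is almost sure when $n\le d$ \cite[Theorem 6.3]{GLPR}, and always has probability at least $p_{n,d}$. When $d\to\infty$ and $n/d\to\alpha$, this bound tends to $1$ if $\alpha<2$ and to $0$ if $\alpha>2$.

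There are reasons to suspect that the hemisphere is an artifact of the proof. It is not needed for almost sure clustering when $Q^\top K=I_d$ \cite{MTG,CRMB,PRY}, nor for any $Q$ and $K$ under a causal mask \cite{KPR}. Examples without clustering are known when the value matrix is changed \cite{Wu,Yi}, or when attention is replaced by a fixed directed graph \cite{ST}. Within the model itself, the closest result we know is due to Polyanskiy, Rigollet and Yao \cite[Corollary 2.6]{PRY}: on the circle, almost sure clustering fails at inverse temperatures below $-2/3$ if $n$ is large or divisible by $3$. These works do not determine which prompts can avoid clustering, or with what probability.

We show that the hemisphere condition and the bound $p_{n,d}$ are exact. Throughout, $V=I_d$ and there are no feed-forward layers, so every token attracts every other token at all times. The paper has three parts.

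\subsubsection*{Part \ref{part:model}: Modeling}
We fix notation for the softmax model \eqref{SA} and its unnormalized variant \eqref{USA}, and recall cone collapse.

\subsubsection*{Part \ref{part:main}: Escaping collapse}
Almost every prompt that lies in no hemisphere fails to cluster for some \emph{constant} weights, provided $n\le\binom d2+2$ (Theorem \ref{thm:constant}). This is the converse of the cone collapse lemma in its original setting, in a range extending far beyond the threshold $n=2d$. With weights that depend on the layer, the converse holds for every $n$, is stable, and keeps the tokens at full rank (Theorem \ref{thm:stable}). In these two results the weights depend on the prompt. For \eqref{USA} we then find weights, chosen before the prompt is drawn, whose clustering probability is arbitrarily close to $p_{n,d}$ (Theorem \ref{thm:uniform}), and we prove universal approximation outside hemispheres (Theorem \ref{thm:universal}).

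\subsubsection*{Part \ref{part:open}: Further questions}
We state the two cases left open: constant weights for very long prompts, and the exact bound for \eqref{SA} with weights chosen in advance when $d\ge3$.

\part{Modeling}\label{part:model}

\section{Hemispheres and their complement}

\subsection{The dynamics}
Let $d,n\ge2$. A \emph{prompt} is a point $X=(x_1,\dots,x_n)\in(\Sp)^n$. We write $\|X-Y\|=\max_i\|x_i-y_i\|$, and $\PP$ for the uniform measure on $(\Sp)^n$. With $\proj_xy=y-\ip xy x$, the tokens follow
\[
\dot x_i=\sum_{j=1}^n w_{ij}\,\proj_{x_i}x_j,
\]
where either
\begin{equation}\tag{SA}\label{SA}
w_{ij}=\frac{e^{\ip{x_i}{Ax_j}}}{\sum_{k=1}^n e^{\ip{x_i}{Ax_k}}}
\end{equation}
or
\begin{equation}\tag{USA}\label{USA}
w_{ij}=\frac1n e^{\ip{x_i}{Ax_j}}.
\end{equation}
Here $A=\beta Q^\top K$ is an arbitrary $d\times d$ matrix. It may depend on time. A \emph{schedule} is a bounded, piecewise constant map $t\mapsto A(t)$ with finitely many jumps on bounded intervals. It is \emph{finite} if it is defined on a bounded interval only. Boundedness excludes the trivial device of freezing the dynamics by letting the weights blow up. A prompt \emph{clusters} if all $x_i(t)$ converge to a common limit $x^*$.

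\subsection{Cone collapse}
Consider the $1$-Lipschitz function
\[
\rho(X)=\min_{u\in\Sp}\max_{i\in[n]}\ip u{x_i},
\qquad\text{and set}\qquad \Omega=\{\rho>0\}.
\]
The prompts in an open hemisphere are those with $\rho<0$. A prompt lies in $\Omega$ if and only if its tokens span $\R^d$ and $\sum_ip_ix_i=0$ for some $p_i>0$. In that case the least singular value of the $d\times n$ matrix $X$ is at least $\rho(X)$.

If $\rho(X)=0$, then $0$ is a convex combination of tokens lying in a hyperplane, hence of at most $d$ tokens by Carath\'eodory's theorem. This has probability zero, so $\PP(\Omega)=1-p_{n,d}$.

The next lemma is \cite[Lemma 6.4]{GLPR} for constant weights; see \cite{AST} for time-dependent ones. We include the standard argument by central projection.

\begin{lemma}[Cone collapse]\label{lem:cone}
If $\rho(X)<0$, then $X$ clusters under \eqref{SA} and \eqref{USA} for every schedule, and $x^*$ lies in the convex cone generated by $X$.
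\end{lemma}

\begin{proof}
Choose $u\in\Sp$ with $h_i=\ip u{x_i}>0$ at time $0$, and put $y_i=x_i/h_i$. Then $\dot y_i=\sum_jw_{ij}(h_j/h_i)(y_j-y_i)$. The convex hull of the $y_i$ shrinks, so $h_i=1/\|y_i\|$ stays bounded below. All coefficients are therefore bounded below by a positive constant, and the width of the hull in each direction decays exponentially.
\end{proof}

We record two consequences. First, $\{\rho\le0\}$ is the closure of $\{\rho<0\}$ and so is forward invariant: a trajectory that leaves $\Omega$ never returns. Second, a small cap containing all tokens at some time contains $x^*$. Hence $x^*$ is a continuous function of a constant matrix $A$, on the set of $A$ for which $X$ clusters.

\part{Escaping collapse}\label{part:main}

From now on $n\ge d+1$, since otherwise $\Omega$ is empty.

\section{Constant weights}

For $A=\beta I_d$ with $\beta\ge0$, almost every prompt clusters. An arbitrarily small relative perturbation of this matrix suffices for our first converse.

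\begin{theorem}\label{thm:constant}
Let $d\ge2$ and $d+1\le n\le\binom d2+2$, and consider \eqref{SA} or \eqref{USA}. For almost every $X\in\Omega$ there is $M>0$ such that the following holds. For every sufficiently large $\beta$ there is a skew-symmetric matrix $B$ with $\|B\|\le M$ such that $X$ does not cluster for $A=\beta I_d+B$. Consequently,
\[
\PP\big(X\text{ clusters for all constant }Q,K\big)=p_{n,d}.
\]
\end{theorem}

In particular the condition $d\ge n$ in \cite[Theorem 6.3]{GLPR} is the exact range in which almost every prompt clusters for all weights, and $n=2d$ is the exact threshold for this to hold with high probability.

The proof is in Appendix \ref{app:constant}. For large $\beta$ the two closest clusters merge while the others stand still. For $B=0$ this mechanism is known \cite{GKPR,BPA,Rigollet}. A skew-symmetric $B$ shifts each merging point along the arc joining the two clusters, and its $\binom d2$ entries suffice to prescribe $n-2$ mergers independently. We make the mergers compute partial sums of a relation $\sum_ip_ix_i=0$, which leaves two antipodal clusters. Brouwer's theorem then transfers the conclusion from $\beta=\infty$ to finite $\beta$.

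\section{Layer-dependent weights}

The trajectories just described are obtained by exact tuning, and we claim no stability for them. To obtain stable ones we need a trapping region.

\subsection{A trap}
Let $\mu(X)=\min_{i,j}\ip{x_i}{x_j}$. The following combines the gradient structure of \cite[Section 3]{GLPR} with the classical computation behind Jung's theorem.

\begin{proposition}\label{prop:trap}
Let $A=-\beta I_d$ with $\beta>0$, in \eqref{SA} or \eqref{USA}. If $X\in\Omega$ and
\[
\mu_0:=\mu(X)-\frac{2\log n}{\beta}>-\frac1{d-1},
\]
then $X(t)$ remains in $\{\rho\ge0,\ \mu\ge\mu_0\}$, which is a compact subset of $\Omega$.
\end{proposition}

\begin{proof}
Let $\mathsf E=\sum_{i,j}e^{-\beta\ip{x_i}{x_j}}$. Each $\dot x_i$ is a negative multiple of $\nabla_{x_i}\mathsf E$, so $\mathsf E$ does not increase. Since $e^{-\beta\mu}\le\mathsf E\le n^2e^{-\beta\mu}$, we get $\mu(X(t))\ge\mu_0$.

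Suppose now that $\rho(Y)=0$. Then $\sum_ip_iy_i=0$ for a probability vector $p$ with at most $d$ nonzero entries. Setting $s=\sum_ip_i^2\ge1/d$ and expanding $\|\sum_ip_iy_i\|^2$ gives $0\ge s+(1-s)\mu(Y)$. Hence $\mu(Y)\le-1/(d-1)$, and the trajectory cannot reach $\{\rho=0\}$.
\end{proof}

\begin{remark}[The circle]\label{rem:circle}
For $d=2$ the hypothesis holds, once $\beta$ is large, for every $X\in\Omega$ without antipodal tokens. The clustering probability for $A=-\beta I_2$ thus tends to $p_{n,2}=n2^{1-n}$ as $\beta\to\infty$. This quantifies the failure found in \cite{PRY}. For $d\ge3$ the hypothesis fails on a part of $\Omega$ of positive measure, however large $\beta$ is.
\end{remark}

\subsection{Reaching the trap}

\begin{theorem}\label{thm:stable}
Let $d\ge2$ and $n\ge d+1$, and consider \eqref{SA}. For almost every $X\in\Omega$ there are a neighborhood $U$ of $X$ and a schedule, equal to $-2d^2(\log n)I_d$ after a finite time, such that
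\[
\inf_{X'\in U}\ \inf_{t\ge0}\ \rho(X'(t))>0.
\]
In particular $\PP(X\text{ clusters for every schedule})=p_{n,d}$ for all $n$ and $d$.
\end{theorem}

The proof is in Appendix \ref{app:stable}. A layer has only $d^2$ parameters while $n$ is arbitrary, so the tokens cannot be addressed one by one. However, $d+1$ tokens surrounding the origin can be made to attend to each other along any permutation, regardless of where the other tokens are. Birkhoff's theorem shows that these permutations suffice to move them in every direction. We steer them to a regular simplex, and then absorb the other tokens into its vertices.

\section{One schedule for all prompts}

We now require the weights to be fixed before the prompt is drawn.

\subsection{Wendel's bound is the infimum}

\begin{theorem}\label{thm:uniform}
Let $d\ge2$, $n\ge d+1$ and $\eps>0$, and consider \eqref{USA}. There are a periodic schedule of rank-one matrices, a constant $c>0$, and a set $\Omega_\eps\subset\Omega$ with $\PP(\Omega\setminus\Omega_\eps)\le\eps$, such that
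\[
\|X(t)-X\|\le\eps\quad\text{and}\quad\rho(X(t))\ge c
\qquad\text{for all }X\in\Omega_\eps,\ t\ge0.
\]
Consequently, the infimum over schedules of $\PP(X\text{ clusters})$ equals $p_{n,d}$.
\end{theorem}

The same network thus collapses every prompt in a hemisphere and stores nearly every other prompt forever.

Call a Lipschitz function $k:\Sp\times\Sp\to[0,\infty)$ \emph{admissible} if $k(-x,-y)=k(x,y)$. Let $\Phi_k^t$ be the flow of the vector field
\[
F_k(X)_i=\sum_{j=1}^nk(x_i,x_j)\proj_{x_i}x_j .
\]

\begin{lemma}\label{lem:kernel}
Let $k$ be admissible and $T,\eta>0$. There are a schedule of rank-one matrices on some interval $[0,T']$ and an increasing bijection $\theta:[0,T']\to[0,T]$ such that all solutions of \eqref{USA} satisfy $\|X(t)-\Phi_k^{\theta(t)}(X)\|\le\eta$ on $[0,T']$. The same holds if $k$ depends continuously on time, with a uniform Lipschitz constant.
\end{lemma}

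\begin{proof}
By subdividing $[0,T]$ we may assume that $k$ does not depend on time. The function $(a,b)\mapsto\ip ax\ip by$ on $\Sp\times\Sp$ is maximal exactly at $\pm(x,y)$, and $Z_\beta=\iint e^{\beta\ip ax\ip by}\diff a\diff b$ does not depend on $(x,y)$. Hence
\[
\frac1{Z_\beta}\iint k(a,b)\,e^{\beta\ip ax\ip by}\diff a\diff b\longrightarrow k(x,y)
\]
uniformly as $\beta\to\infty$. Taking Riemann sums, $k$ is a uniform limit of finite sums $\tilde k(x,y)=\sum_hc_he^{\ip x{A_hy}}$ with $c_h>0$ and $A_h=\beta a_hb_h^\top$. Gr\"onwall's inequality, with the Lipschitz constant of $F_k$, gives $\Phi^t_{\tilde k}\to\Phi^t_k$ uniformly on $[0,T]$. Finally, cycle through the $A_h$, using each for a time $nc_h\tau$. By the Lie--Trotter formula this approximates the flow of $F_{\tilde k}$ as $\tau\to0$.
\end{proof}

Consider a finite family of disjoint closed caps of radii at most $\delta<1$, invariant under $x\mapsto-x$. If all tokens of $X$ lie in these caps, let $q(X)$ be the prompt obtained by replacing each token by the center of its cap. Let $\mathcal K$ be the set of such $X$ with $\rho(q(X))\ge2\delta$.

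\begin{lemma}[Pinning]\label{lem:pin}
There is an admissible $k$ such that $\Phi_k^t\to q$ uniformly on $\mathcal K$ as $t\to\infty$. There is also a periodic schedule of rank-one matrices for which the solutions of \eqref{USA} satisfy $\|X(t)-q(X)\|\le3\delta/2$ for all $X\in\mathcal K$ and $t\ge0$.
\end{lemma}

\begin{proof}
For each center $c$ choose a Lipschitz cutoff $\chi_c\ge0$ equal to $1$ on its cap, with disjoint supports and $\chi_{-c}(x)=\chi_c(-x)$. The kernel
\[
k(x,y)=\sum_c\chi_c(x)\,\ip{\proj_xc}{y}_+
\]
is admissible. A token $x_i$ in the support of $\chi_c$ satisfies
\[
\frac{\mathrm d}{\mathrm dt}\ip c{x_i}=\chi_c(x_i)\sum_j\ip{\proj_{x_i}c}{x_j}_+^2\ge0 .
\]
So if $X\in\mathcal K$, each token stays in its cap and $\rho(\Phi_k^t(X))\ge\delta$. By the definition of $\rho$, the right-hand side is then at least $\delta^2\|\proj_{x_i}c\|^2\ge\delta^2(1-\ip c{x_i})$. Hence $\|x_i(t)-c\|\le e^{-\delta^2t/2}\|x_i(0)-c\|$, which proves the first claim.

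Let $r$ be the smallest radius. Apply Lemma \ref{lem:kernel} with $T=1$ and $\eta<\min\{\delta/2,(1-e^{-\delta^2/2})r\}$, and repeat the resulting schedule periodically. During one period each token stays within $3\delta/2$ of its center, and at the end of the period it is again in its cap.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Choose $\delta<\min\{1,\eps/3\}$ with $\PP(0<\rho<3\delta)\le\eps/2$. Apply Vitali's covering theorem in an open hemisphere and reflect. This gives caps as above covering all but a fraction $\eps/(2n)$ of the sphere. Then $\mathcal K\subset\Omega$ and $\PP(\Omega\setminus\mathcal K)\le\eps$. Lemma \ref{lem:pin} gives the result with $\Omega_\eps=\mathcal K$ and $c=\delta/2$.
\end{proof}

\subsection{Universality outside hemispheres}
Every flow map commutes with the group $G$ generated by the permutations of the tokens and by $X\mapsto-X$. On $\Omega$, this symmetry is the only constraint.

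\begin{theorem}\label{thm:universal}
Let $d\ge3$, $n\ge d+2$ and $\eps>0$, and consider \eqref{USA}. Let $f:\Omega\to(\Sp)^n$ be measurable and $G$-equivariant. There are a schedule of rank-one matrices, a time $T$, and a set $\Omega_\eps\subset\Omega$ with $\PP(\Omega\setminus\Omega_\eps)\le\eps$, such that
\[
\|X(T)-f(X)\|\le\eps\qquad\text{for all }X\in\Omega_\eps.
\]
If $f$ takes values in $\Omega$, one can ensure that $\|X(t)-f(X)\|\le\eps$ for all $t\ge T$.
\end{theorem}

In high dimension this is a dichotomy. For $n/d\to\alpha<2$, most prompts collapse whatever the weights. For $n/d\to\alpha>2$, any equivariant map can be approximated on most prompts.

The proof, in Appendix \ref{app:universal}, follows the plan of Yun et al.\ \cite{Yun}: quantize, separate contexts, then memorize. That work and \cite{GRR} use feed-forward layers. The interpolation theorem of Marcotte and Bruna \cite{MB} does not, but it reverses the vector field by changing the sign of $V$. Neither tool is available here.

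\begin{remark}[The hypotheses are needed]
If $d=2$, the cyclic order of the tokens is preserved. If $n=d+1$, the sign of $\det(x_1,\dots,x_d)$ is preserved along paths in $\Omega$. In both cases a reflection cannot be approximated.
\end{remark}

\begin{remark}[Variants]
Omitting the Lie--Trotter step shows that the conclusion of Theorem \ref{thm:uniform} also holds with \emph{constant} weights and several unnormalized heads with values $c_hI_d$, $c_h>0$. Theorems \ref{thm:uniform} and \ref{thm:universal} also hold for softmax with a sink, that is, with a large constant $e^b$ added to the denominator in \eqref{SA}. Indeed, after rescaling time this vector field converges uniformly to that of \eqref{USA} as $b\to\infty$, so Lemma \ref{lem:kernel} holds for all large $b$.
\end{remark}

\subsection{The softmax case}
For \eqref{SA} itself, Remark \ref{rem:circle} gives the exact infimum when $d=2$. In any fixed dimension we can match the exponential decay of $p_{n,d}$ in $n$, though not its rate. The proof is in Appendix \ref{app:cross}.

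\begin{proposition}\label{prop:cross}
For each $d\ge2$ there is $c_d>0$ such that, for every $n$, some periodic schedule for \eqref{SA} has $\PP(X\text{ clusters})\le2d\,e^{-c_dn}$.
\end{proposition}

\part{Further questions}\label{part:open}

\section{Two remaining cases}

The restriction on $n$ in Theorem \ref{thm:constant} is the limit of our method, since each merger uses one entry of $B$.

\begin{problem}
Let $d\ge3$ and $n>\binom d2+2$. Does almost every $X\in\Omega$ fail to cluster for some constant matrix $A$?
\end{problem}

Lemma \ref{lem:kernel} concentrates a head near one query and one key. The softmax denominator cancels the concentration in the query, so the proof of Theorem \ref{thm:uniform} does not apply to \eqref{SA}.

\begin{problem}
For \eqref{SA} with $d\ge3$, is the infimum over schedules of $\PP(X\text{ clusters})$ equal to $p_{n,d}$? If not, how large must $n$ be, in terms of $d$, for it to be small?
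\end{problem}

\appendix
\part*{Appendix}

\section{Proof of Theorem \ref{thm:constant}}\label{app:constant}

We begin with two lemmas. In the first, $\beta\to\infty$ along a sequence, $B_\beta\to B$ are skew-symmetric matrices of norm at most $M$, and $X_\beta(\cdot)$ solves \eqref{SA} or \eqref{USA} with $A=\beta I_d+B_\beta$. We assume that $X_\beta(0)\to Y$, where $Y$ occupies $m\ge2$ distinct positions $y_1,\dots,y_m$. The indices of the tokens at $y_a$ form a \emph{block}, of size $n_a$. Put $\nu_{ab}=n_b/n_a$ for \eqref{SA} and $\nu_{ab}=n_b$ for \eqref{USA}, and define
\begin{equation}\label{eq:ell}
\ell(\omega,\varphi_0)=\int_0^{\varphi_0}\frac{\diff\varphi}{1+(\nu_{21}/\nu_{12})\,e^{-2\omega\sin\varphi}} .
\end{equation}
For $\varphi_0\in(0,\pi)$, the map $\omega\mapsto\ell(\omega,\varphi_0)$ is an increasing diffeomorphism from $\R$ onto $(0,\varphi_0)$.

\begin{lemma}[Merging]\label{lem:merge}\leavevmode
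\begin{enumerate}
\item Suppose that $\{y_1,y_2\}$ is the unique closest pair of positions, at an angle $\varphi_0<\pi$. Let $\omega=\ip{y_1}{By_2}/\sin\varphi_0$, and let $y$ be the point of the arc from $y_1$ to $y_2$ at angle $\ell(\omega,\varphi_0)$ from $y_1$. Then there are times $t_\beta$ such that $X_\beta(t_\beta)$ converges to the prompt obtained from $Y$ by moving blocks $1$ and $2$ to $y$.
\item Suppose that $m=2$, that $y_2=-y_1$, and that each $X_\beta$ clusters, with limit $x_\beta^*$. Then neither $y_1$ nor $-y_1$ is an accumulation point of $(x^*_\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Constants $c,C>0$ depend only on $n$ and $M$. After a constant rescaling of time in the case of \eqref{USA}, we have
\[
w_{ij}=Z_i^{-1}\exp\big(-\tfrac\beta2\|x_i-x_j\|^2+\ip{x_i}{B_\beta x_j}\big).
\]
Here $Z_i=1$ for \eqref{USA}, while for \eqref{SA}, $Z_i\in[1,ne^M]$ is the sum over $j$ of the exponentials. In both cases $|\log w_{ik}-\log w_{jk}|\le C\beta\|x_i-x_j\|$.

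\subsubsection*{Step 1. Blocks contract}
Fix $0<\Delta<\min\{1,\min_{a\ne b}\|y_a-y_b\|\}$. We work up to the first time at which two tokens of different blocks are at distance $\Delta$. Let $D(t)$ be the largest distance between two tokens of the same block, attained by $x_i$ and $x_j$, and suppose that $D\le\Delta/4$. We have
\[
\frac{\mathrm d}{\mathrm dt}\ip{x_i}{x_j}=\sum_k\Big(w_{ik}\ip{\proj_{x_i}x_k}{x_j}+w_{jk}\ip{\proj_{x_j}x_k}{x_i}\Big).
\]
If $k$ is in the same block, then $\ip{x_k}{x_j}\ge\ip{x_i}{x_j}>0$ and $\ip{x_k}{x_i}\ge\ip{x_i}{x_j}$, so both terms are nonnegative. The index $k=j$ contributes at least $ce^{-\beta\Delta^2/32}D^2$. If $k$ is in another block, the summand equals
\[
-\ip{w_{ik}\proj_{x_i}x_k-w_{jk}\proj_{x_j}x_k}{x_i-x_j}=O\big(\beta e^{-\beta\Delta^2/2}D^2\big).
\]
Since $\ip{x_i}{x_j}=1-D^2/2$ and $D(0)\to0$, for large $\beta$ we obtain
\[
D(t)\le D(0)e^{-\lambda t},\qquad\lambda=e^{-\beta\Delta^2/16}.
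\]

Next consider the minimum of $\ip{x_i}{y_a}$ over block $a$. While it is positive, interactions within the block cannot decrease it, and the other interactions decrease it at rate at most $Ce^{-\beta\Delta^2/2}$. Therefore $X_\beta(t)\to Y$ uniformly on $[0,t_1]$, where $t_1=e^{\beta\Delta^2/8}$. In particular the blocks are still separated at time $t_1$. As $\lambda t_1=e^{\beta\Delta^2/16}$, from then on we have $D\le e^{-3\beta}$ and $\int_{t_1}^tD=o(1)$, uniformly in $t$.

Pick a token $z_a$ in each block. For $t\ge t_1$, and while the blocks remain separated,
\begin{equation}\label{eq:reduced}
\begin{aligned}
\dot z_a&=\sum_{b\neq a}r_{ab}\proj_{z_a}z_b+O(D),\\
r_{ab}&=(1+o(1))\,\nu_{ab}\exp\big(-\tfrac\beta2\|z_a-z_b\|^2+\ip{z_a}{Bz_b}\big).
\end{aligned}
\end{equation}
For \eqref{SA} we used that $Z_i=n_a+o(1)$ on block $a$.

\subsubsection*{Step 2. Proof of (1)}
Introduce a new time $s$, vanishing at $t_1$, with $\mathrm ds/\mathrm dt=e^{-\beta\|z_1-z_2\|^2/2}\ge e^{-2\beta}$. On compact sets where $\{z_1,z_2\}$ is the unique closest pair, \eqref{eq:reduced} is an $o(1)$ perturbation of
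\[
z_1'=\nu_{12}e^{\ip{z_1}{Bz_2}}\proj_{z_1}z_2,\qquad
z_2'=\nu_{21}e^{-\ip{z_1}{Bz_2}}\proj_{z_2}z_1,\qquad
z_a'=0\quad(a\ge3).
\]
Start this limit system at $(y_a)$. Then $z_1$ and $z_2$ move toward each other along the arc, and their angle $\varphi$ tends to $0$. Skew-symmetry gives $\ip{z_1}{Bz_2}=\omega\sin\varphi$. The share of the decrease of $\varphi$ due to $z_1$ is thus the integrand in \eqref{eq:ell}, so both points tend to $y$.

They also remain the unique closest pair. Indeed, the angle between $z_1$ or $z_2$ and any other position starts above $\varphi_0$, and decreases by at most $\varphi_0-\varphi$.

Given $S>0$, choose $\Delta$ below all distances between positions in the limit system on $[0,S]$. Gr\"onwall's inequality shows that at $s=S$ the true positions converge to those of the limit system. Letting $S\to\infty$ by a diagonal argument proves (1).

\subsubsection*{Step 3. Proof of (2)}
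Let $\tau$ be the first time at which the angle $\varphi$ between $z_1$ and $z_2$ equals $2\Delta$. It is finite because $X_\beta$ clusters, and the blocks are separated until then. Almost everywhere on $[t_1,\tau]$, \eqref{eq:reduced} gives
\begin{gather*}
\|\dot z_1\|=r_{12}\sin\varphi+O(D),\qquad\|\dot z_2\|=r_{21}\sin\varphi+O(D),\\
-\dot\varphi=(r_{12}+r_{21})\sin\varphi+O(D).
\end{gather*}
Moreover $r_{12}/(r_{12}+r_{21})\in[c,1-c]$. So each $z_a$ travels a length at most $(1-c)\pi+o(1)$. By Lemma \ref{lem:cone}, $x_\beta^*$ is within angle $3\Delta$ of $z_a(\tau)$. Taking $3\Delta<c\pi$, we see that $x^*_\beta$ stays away from $-y_a$ for $a=1,2$.
\end{proof}

Let $\mathcal V=\{v\in(\R^d)^n:\sum_iv_i=0\}$, and write $v_S=\sum_{i\in S}v_i$. A \emph{merging sequence} starts from the partition of $[n]$ into singletons and, for $k=1,\dots,n-2$, unites two of the current blocks $S_k$ and $T_k$. It ends with two blocks.

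\begin{lemma}\label{lem:wedge}
If $3\le n\le\binom d2+2$, then for every merging sequence the bivectors $v_{S_k}\wedge v_{T_k}$ are linearly independent for all $v$ outside a proper algebraic subset of $\mathcal V$.
\end{lemma}

\begin{proof}
It suffices to find one such $v$. Order the indices so that all blocks are intervals. The partial sums of the $v_i$ are the vertices of a closed polygon, and each merger deletes one vertex. Reversing the process, we start from two vertices $u_1,u_2$ and, for $k=3,\dots,n$, insert a vertex $u_k$ between two adjacent earlier vertices $u_a,u_b$. We must place the vertices so that the bivectors $W_k=(u_k-u_a)\wedge(u_b-u_k)$ are independent.

We use induction on $d$. For $d=2$ there is a single triangle. To pass from $d$ to $d+1$, let $m=\binom d2+2$. We may assume $m<n\le m+d$. Write $u_k=(z_k,s_k)\in\R^d\times\R$, with $s_k=0$ for $k\le m$ and with $s_{m+1},\dots,s_n$ distinct and nonzero. The part of $W_k$ involving $e_{d+1}$ is $L_k(z)\wedge e_{d+1}$, where
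\[
L_k(z)=(s_b-s_k)(z_k-z_a)-(s_k-s_a)(z_b-z_k).
\]
It vanishes for $k\le m$.

We claim that $L_{m+1},\dots,L_n$ are independent as formal linear combinations of the $z_j$. If $a,b\le m$, then $L_k=s_k(z_a-z_b)$. These forms correspond to distinct edges of the $m$-gon on $u_1,\dots,u_m$. There are at most $d<m$ of them, so the edges contain no cycle and the forms are independent. Each remaining $L_k$ contains $z_k$ with coefficient $s_b-s_a\neq0$, and no $z_j$ with $j>k$. The claim follows by triangularity.

Since $n-m\le d$, the vectors $L_k(z)\in\R^d$, $k>m$, are therefore independent for generic $z$. By induction $W_3,\dots,W_m$ are also independent for generic $z$. For a $z$ with both properties, all $W_k$ are independent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:constant}] We proceed in three steps.

\subsubsection*{Step 1. A generic relation}
Call $v\in\mathcal V$ \emph{generic} if
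\begin{itemize}
\item the bivectors of every merging sequence are independent, and
\item for every partition of $[n]$ into at least three blocks, the block sums $v_S$ are pairwise linearly independent and their pairwise angles are distinct.
\end{itemize}
The block sums of a partition are arbitrary vectors with sum zero, so the second condition holds outside a proper algebraic subset. By Lemma \ref{lem:wedge}, almost every $v$ is generic.

Let $\mathcal V^\circ$ consist of the $v\in\mathcal V$ of rank $d$ with all $v_i\ne0$. Writing $v_i=p_ix_i$ with $p_i>0$ identifies $\mathcal V^\circ$ with an open subset of the vector bundle $\{(X,p):X\in\Omega,\ \sum_ip_ix_i=0\}$, and this subset meets every fiber. By Fubini's theorem, almost every $X\in\Omega$ admits a positive $p$ for which $v=(p_ix_i)_i$ is a generic element of $\mathcal V$. Fix such $X$ and $p$.

\subsubsection*{Step 2. Prescribing the mergers}
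Define a merging sequence by always uniting the two blocks whose sums form the smallest angle. Let $I,J$ be the final blocks. Scale $p$ so that $e=v_I=-v_J$ is a unit vector. Choose a linear map $L:\R^d\to\R^n$ with $\sum_i(L\xi)_ix_i=\xi$, and put
\[
v_i(\xi)=\big(p_i+(L\xi)_i\big)x_i,\qquad\xi\in e^\perp,\quad\|\xi\|\le r_0 .
\]
If $r_0$ is small, the coefficients remain positive, the smallest-angle rule yields the same merging sequence without ties, and its bivectors remain independent.

The direction of $v_{S_k}(\xi)+v_{T_k}(\xi)$ lies strictly inside the arc joining the directions of the two summands. So it is the merging point of Lemma \ref{lem:merge} for a unique value $\omega=\omega_k(\xi)$, which is continuous in $\xi$. Skew-symmetric forms are the linear functionals on bivectors. By independence, there is a continuous family of skew-symmetric matrices $B(\xi)$ with
\[
\ip{v_{S_k}(\xi)}{B(\xi)v_{T_k}(\xi)}=\omega_k(\xi)\,\|v_{S_k}(\xi)\wedge v_{T_k}(\xi)\|,\qquad k=1,\dots,n-2.
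\]
Let $M=\max_\xi\|B(\xi)\|$.

Suppose that $\beta\to\infty$ and $\xi_\beta\to\xi$, and start from $X$ with $A=\beta I_d+B(\xi_\beta)$. Apply Lemma \ref{lem:merge}(1) $n-2$ times. At suitable times the solution converges to the prompt with blocks $I$ and $J$ at
\[
y_1(\xi)=\frac{v_I(\xi)}{\|v_I(\xi)\|}=e+O(\|\xi\|),\qquad
y_2(\xi)=\frac{\xi-v_I(\xi)}{\|\xi-v_I(\xi)\|}.
\]
If $\xi=0$, these positions are $\pm e$. If $\xi\ne0$ is small, their angle lies in $[\pi/2,\pi)$, and the arc joining them leaves $y_1$ in the direction $\proj_{y_1}\xi$. One more application of Lemma \ref{lem:merge}(1), followed by Lemma \ref{lem:cone}, shows that $X$ clusters for large $\beta$, with limits converging to
\[
\bar x(\xi)=y_1\cos\ell+\frac{\proj_{y_1}\xi}{\|\proj_{y_1}\xi\|}\sin\ell .
\]
Since $|\omega|\le M$ in \eqref{eq:ell}, we have $\sin\ell\ge c(n,M)>0$. As $\ip{y_1}\xi=O(\|\xi\|^2)$, there is $r\in(0,r_0]$ such that
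\begin{equation}\label{eq:outward}
\ip{\bar x(\xi)}{\xi}>0\qquad\text{for }0<\|\xi\|\le r .
\end{equation}

\subsubsection*{Step 3. Finite $\beta$}
Suppose that along some sequence $\beta\to\infty$, the prompt $X$ clusters for all $A=\beta I_d+B(\xi)$ with $\xi\in e^\perp$, $\|\xi\|\le r$. The limit $x^*_\beta(\xi)$ is continuous in $\xi$, so $\xi\mapsto\proj_ex_\beta^*(\xi)$ is a continuous vector field on a closed ball of $e^\perp$. By Brouwer's theorem, a field pointing strictly outward on the boundary has a zero. Hence there is $\xi_\beta$ such that
\[
x_\beta^*(\xi_\beta)=\pm e,\qquad\text{or}\qquad
\|\xi_\beta\|=r\ \text{ and }\ \ip{x^*_\beta(\xi_\beta)}{\xi_\beta}\le0 .
\]
In both cases $\ip{x^*_\beta(\xi_\beta)}{\xi_\beta}\le0$. Pass to a subsequence with $\xi_\beta\to\xi$. If $\xi\neq0$, this contradicts \eqref{eq:outward}. If $\xi=0$, then $x_\beta^*(\xi_\beta)=\pm e$ for large $\beta$, which contradicts Lemma \ref{lem:merge}(2). So for every large $\beta$, some $B(\xi)$ prevents clustering.
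\end{proof}

\section{Proof of Theorem \ref{thm:stable}}\label{app:stable}

We use an elementary property of softmax. Write $A^\top x_i=\beta q$ and $u=\sum_jw_{ij}x_j$. Then $\log\sum_je^{\beta\ip q{x_j}}$ equals $\beta\ip qu$ plus the entropy of $(w_{ij})_j$, so
\begin{equation}\label{eq:gibbs}
\ip qu\ge\max_j\ip q{x_j}-\frac{\log n}\beta .
\end{equation}
Since $\|u\|\le1$, it follows that if some token is within distance $h$ of $\hat q=q/\|q\|$, then
\begin{equation}\label{eq:aim}
\|u-\hat q\|^2\le h^2+\frac{2\log n}{\beta\|q\|},
\end{equation}
wherever the other tokens are.

\subsubsection*{Step 1. Permutations generate all directions}
Let $\Omega_0$ be the set $\Omega$ for $d+1$ tokens. For $Z\in\Omega_0$, let $p$ be the unique probability vector with $\sum_ip_iz_i=0$. Its entries are positive. For a permutation $\sigma$ of $[d+1]$, consider the tangent vector
\[
G_\sigma(Z)=\big(\proj_{z_i}z_{\sigma(i)}\big)_{i\in[d+1]} .
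\]
We claim that the convex hull of the $G_\sigma(Z)$ is a neighborhood of $0$ in the tangent space.

Let $\zeta$ be a tangent vector with $\ip\zeta{G_\sigma(Z)}\le0$ for all $\sigma$. We must show that $\zeta=0$. Put $c_{ij}=\ip{\zeta_i}{z_j}$. Then $c_{ii}=0$, $\sum_jc_{ij}p_j=0$, and $\sum_ic_{i\sigma(i)}\le0$ for all $\sigma$. The matrix $W_{ij}=p_ip_j+(1-p_i)\mathbf 1_{i=j}$ is doubly stochastic with positive entries. By Birkhoff's theorem it is a convex combination of all permutation matrices with positive coefficients. Since $\sum_{i,j}W_{ij}c_{ij}=0$, we get $\sum_ic_{i\sigma(i)}=0$ for every $\sigma$. Transpositions and $3$-cycles now give $c_{ij}=\alpha_i-\alpha_j$ for some numbers $\alpha_i$. The relations $\sum_jc_{ij}p_j=0$ force $\alpha$ to be constant. Thus $c=0$ and $\zeta=0$.

By continuity, the hull contains a ball of uniform radius as $Z$ ranges over a compact subset of $\Omega_0$.

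\subsubsection*{Step 2. Steering a simplex}
Define a matrix $A_\sigma(Z)$ by
\[
A_\sigma(Z)^\top z_i=\frac{p_{\sigma(i)}}{p_i}\,z_{\sigma(i)},\qquad i\in[d+1].
\]
This is consistent, because the right-hand sides satisfy the only linear relation among the $z_i$. Suppose that the first $d+1$ tokens are within $O(h)$ of $Z$, and take $A=\beta A_\sigma(Z)$ with $\beta=h^{-2}\log n$. By \eqref{eq:aim} their velocity is $G_\sigma(Z)+O(h)$, whatever the other tokens do.

All speeds in \eqref{SA} are at most $1$. So if the first $d+1$ tokens are at $Z$ and $\|Z'-Z\|\le h$, Step 1 lets us use the matrices $\beta A_\sigma(Z)$ in turn, each for a time $O(h)$, to bring them within $O(h^2)$ of $Z'$. The constants are uniform on compact subsets of $\Omega_0$. We can thus follow any path in $\Omega_0$ to within $O(h^2)$: mark points on it at most $h/2$ apart, and aim from the current position at the next mark.

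Every $Z\in\Omega_0$ is joined in $\Omega_0$ to a regular simplex. Indeed, choose a regular simplex $(s_i)$ such that the linear map $s_i\mapsto p_iz_i$ has positive determinant, deform this map to the identity through invertible maps, and normalize the images of the $s_i$. Regular simplices, whose inner products are $-1/d$, belong to the open set
\[
\mathcal O=\Big\{Z\in\Omega_0:\ -\frac1{d-1}+\frac1{d^2}<\ip{z_i}{z_j}<0\ \text{ for }i\ne j\Big\}.
\]

For almost every $X\in\Omega$ any $d$ tokens are independent. By Carath\'eodory's theorem, some $d+1$ tokens, say the first ones, then form a point of $\Omega_0$. So a finite schedule takes $X$ to a prompt $Y$ whose first $d+1$ tokens lie in $\mathcal O$. As $\mathcal O$ is open, we may take its matrices and switching times rational. There are countably many such schedules, and their flow maps are diffeomorphisms. After discarding a null set of $X$, we may therefore assume that $Y$ has no antipodal tokens.

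\subsubsection*{Step 3. Absorbing the other tokens}
Write $Y\rightsquigarrow Y'$ if finite schedules take $Y$ arbitrarily close to $Y'$. This relation is closed in $Y'$, and it is transitive because flow maps are continuous. Tokens that coincide do so forever, so we speak of positions. Call the positions of the first $d+1$ tokens \emph{vertices}.

Suppose that $Y$ has a position that is not a vertex. That position has positive inner product with some vertex, whereas two vertices have negative inner product. So a closest pair of positions $\{x,y\}$ contains a non-vertex, say $x$. Let $\varphi_0$ be their angle. For $s\in[0,\varphi_0]$, let $Y_s$ be obtained by moving the tokens at $x$ by an angle $s$ toward $y$, to a point $x_s$. We show that $Y\rightsquigarrow Y_{\varphi_0}$.

Fix $s<\varphi_0$. By the triangle inequality $\{x_s,y\}$ is a closest pair of $Y_s$, and it is the only one if $s>0$. Take $A=\beta\big(I_d+\eta\,x_s(y-x_s)^\top\big)$. For distinct positions $x',y'$ we have $\ip{x'}{Ay'}-\ip{x'}{Ax'}=\beta g(x',y')$, where
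\[
g(x',y')=-\tfrac12\|x'-y'\|^2+\eta\,\ip{x'}{x_s}\ip{y'-x'}{y-x_s}.
\]
Among closest pairs, the Cauchy--Schwarz inequality shows that the last term is largest only at $(x',y')=\pm(x_s,y)$. The negative sign is excluded, by the absence of antipodal tokens if $s=0$ and by uniqueness if $s>0$. For small $\eta>0$, the function $g$ is therefore negative on ordered pairs of distinct positions, with a strict maximum at $(x_s,y)$. This persists when the positions move slightly.

Divide the vector field by the exponential of $\beta$ times this maximum, which only changes time. As $\beta\to\infty$, it converges uniformly for nearby positions to a smooth field that moves $x_s$ toward $y$ and fixes all other positions. Hence $Y_s\rightsquigarrow Y_{s'}$ for some $s'>s$. The closed set $\{s:Y\rightsquigarrow Y_s\}$ must therefore contain $\varphi_0$.

The positions of $Y_{\varphi_0}$ form a proper subset of those of $Y$, with the same vertices, so we can repeat the argument. We arrive at $X\rightsquigarrow Y'$, where all tokens of $Y'$ are at vertices. Then $Y'\in\Omega$ and $\mu(Y')-1/d^2>-1/(d-1)$. These conditions are open, so some finite schedule maps a compact neighborhood $U$ of $X$ into the set where they hold. From then on take $A=-2d^2(\log n)I_d$. Proposition \ref{prop:trap} bounds $\rho$ below at all later times, uniformly on $U$. At earlier times $\rho>0$ because $\Omega$ cannot be re-entered, and compactness gives a uniform bound. \qed

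\section{Proof of Theorem \ref{thm:universal}}\label{app:universal}

Let $\mathcal G$ be the uniform closure of the flow maps of \eqref{USA} for finite schedules of rank-one matrices. It is closed under composition, and its elements are continuous and $G$-equivariant. By Lemma \ref{lem:kernel} it contains the flow maps of admissible kernels.

\subsubsection*{Step 1. Reduction to finitely many prompts}
By Lusin's theorem there is a compact $G$-invariant set $\mathcal L\subset\Omega$ with $\PP(\Omega\setminus\mathcal L)\le\eps/2$, on which $f$ is continuous and $x_i\ne\pm x_j$ for $i\ne j$. Choose $\delta$ so small that, on $\mathcal L$, we have $\rho\ge3\delta$ and $\|x_i\pm x_j\|>2\delta$, and $\|f(X)-f(X')\|\le\eps/4$ whenever $\|X-X'\|\le2\delta$. Choose caps as in the proof of Theorem \ref{thm:uniform}, and let $\Omega_\eps=\mathcal L\cap\mathcal K$. Then $\PP(\Omega\setminus\Omega_\eps)\le\eps$.

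The set $q(\Omega_\eps)\subset\Omega$ is finite and $G$-invariant, and within each of its prompts the tokens are distinct up to sign. Let $X^1,\dots,X^N$ represent its orbits. For each $\alpha$, let $Y^\alpha$ be the value of $f$ at some $X\in\Omega_\eps$ with $q(X)=X^\alpha$. In Steps 2 and 3 we construct $\Psi\in\mathcal G$ such that each $\Psi(X^\alpha)$ is as close to $Y^\alpha$ as we wish, and the $nN$ tokens of these prompts are distinct up to sign.

This suffices. By equivariance we can arrange that $\|\Psi(q(X))-f(X)\|\le\eps/2$ on $\Omega_\eps$. By Lemma \ref{lem:pin}, $\Psi\circ\Phi_k^t\to\Psi\circ q$ uniformly there. So for any $\delta'>0$, some finite schedule achieves $\|X(T)-\Psi(q(X))\|\le\delta'$ on $\Omega_\eps$, which proves the first assertion. If $f$ takes values in $\Omega$, we may assume that all $\Psi(X^\alpha)\in\Omega$. For small $\delta'$, continue after time $T$ with the periodic schedule of Lemma \ref{lem:pin} for the caps of radius $\delta'$ around the tokens of the prompts $\pm\Psi(X^\alpha)$.

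\subsubsection*{Step 2. Separating contexts}
We first make all $nN$ tokens distinct up to sign. For admissible $k$ and small $\tau$ we have $\Phi_k^\tau(X)=X+\tau F_k(X)+O(\tau^2)$. The prompts stay in $\Omega$, and tokens that were distinct up to sign remain so.

Suppose that $x_i^\alpha=sx_j^\gamma=c$ with $\alpha\ne\gamma$ and $s=\pm1$. As $X^\alpha$ and $sX^\gamma$ lie in different orbits, $X^\alpha$ has a token $c'\neq\pm c$ that does not occur in $sX^\gamma$. The difference $F_k(X^\alpha)_i-F_k(sX^\gamma)_j$ is linear in the values of $k(c,\cdot)$ at the centers, and the coefficient of $k(c,c')$ is $\proj_cc'\ne0$. The values of $k$ at pairs of centers can be any positive numbers subject to $k(-c,-c')=k(c,c')$. For a generic choice all these finitely many differences are nonzero, and $\Phi_k^\tau$ separates the tokens for small $\tau>0$.

\subsubsection*{Step 3. Moving one prompt at a time}
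Fix $\alpha$. Let $\Sigma$ consist of the current tokens of the other $N-1$ prompts and their antipodes. Call a prompt \emph{free} if its tokens avoid $\Sigma$ and are distinct up to sign. Consider a smooth path of free prompts $X(t)$, on a compact time interval, such that
\begin{equation}\label{eq:path}
\dot x_i=\sum_{j\ne i}c_{ij}(t)\proj_{x_i}x_j\qquad\text{with continuous }c_{ij}\ge0 .
\end{equation}
Let $\chi\ge0$ be a sufficiently narrow bump function on $\R^d$ with $\chi(0)=1$. The admissible kernel
\[
k_t(x,y)=\sum_{i\ne j}\sum_{s=\pm1}c_{ij}(t)\,\chi\big(sx-x_i(t)\big)\,\chi\big(sy-x_j(t)\big)
\]
moves $X(0)$ along this path and fixes the other prompts. It remains to reach a free prompt near $Y^\alpha$ by such paths.

Every smooth path in $\Omega$ has the form \eqref{eq:path}. Indeed, write $\dot x_i=\sum_ja_{ij}x_j$ and $\sum_jp_jx_j=0$ with continuous $a_{ij}$ and $p_j>0$, and take $c_{ij}=a_{ij}+Rp_j$ with $R$ large. The set $\Omega$ is connected, since it is a continuous image of the set $\mathcal V^\circ$ of Appendix \ref{app:constant}, whose complement in $\mathcal V$ has codimension $\min\{n-d,d\}\ge2$. The prompts that are not free lie in finitely many closed submanifolds of codimension $d-1\ge2$. So we can reach every free prompt in $\Omega$.

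Choose $y_2,\dots,y_n$ near the corresponding tokens of $Y^\alpha$ so that they span $\R^d$, are distinct up to sign, and avoid $\Sigma$. We also require that $u=y_2+\dots+y_n$ be linearly independent of each point of $\Sigma'=\Sigma\cup\{\pm y_2,\dots,\pm y_n\}$. As $d\ge3$, we can choose $y_1$ near $y_1^\alpha$ outside the planes $\mathrm{span}(u,z)$, $z\in\Sigma'$. Then the great circle in $\mathrm{span}(y_1,u)$ avoids $\Sigma'$.

Let $y_1^0$ be the direction of $y_1-Ru$. For large $R$ it is a combination of $y_2,\dots,y_n$ with negative coefficients, so $(y_1^0,y_2,\dots,y_n)$ is a free prompt in $\Omega$. Go there first. Then follow $\dot x_1=\proj_{x_1}u$ with the other tokens fixed. This path is free, has the form \eqref{eq:path}, and reaches $(y_1,\dots,y_n)$ in finite time. Doing this for $\alpha=1,\dots,N$ completes the construction of $\Psi$. \qed

\section{Proof of Proposition \ref{prop:cross}}\label{app:cross}

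Let $\eps>0$ be small. Implicit constants depend only on $d$. One period consists of $d$ phases, each of length $4\eps$, and in phase $k$ we use
\[
A=\beta\big(\eps^4I_d-e_ke_k^\top\big),\qquad\beta=\eps^{-5}\log n .
\]
Suppose that at the start of a period each of the $2d$ points $\pm e_k$ has a token within distance $\eps$, which we call its \emph{marker}. Speeds are at most $1$, so markers stay within $O(\eps)$ of their points during the period, and $\rho\ge d^{-1/2}-O(\eps)>0$. We show that they are again within distance $\eps$ at its end.

Consider a marker $x$ during phase $k$. Put $h=\ip x{e_k}$ and $q=\eps^4x-he_k$, and write $\dot x=\proj_xu$ with $u$ as in \eqref{eq:gibbs}.

\subsubsection*{Step 1. The region $|h|\ge\eps^3$}
Here $\|q\|\ge\eps^3/2$ and $\hat q=-\mathrm{sgn}(h)e_k+O(\eps)$, which is within $O(\eps)$ of a marker. By \eqref{eq:aim},
\[
\dot x=-\mathrm{sgn}(h)\proj_xe_k+O(\eps).
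\]
So the markers of $\pm e_k$ move by $O(\eps^2)$ during the phase. Any other marker has $\dot x=-\mathrm{sgn}(h)e_k+O(\eps)$ in this region. If it starts the phase with $|h|\le2\eps$, it enters $\{|h|\le\eps^3\}$ within time $3\eps$ and stays there. Until then its other coordinates change by $O(\eps^2)$.

\subsubsection*{Step 2. The region $|h|\le\eps^3$}
Here $\ip qx=\eps^4-h^2\ge\eps^4/2$, and \eqref{eq:gibbs} gives $\ip qu\ge\ip qx-\eps^5$. Since $\|\dot x\|^2\le2(1-\ip xu)$,
\[
-h\dot h=\ip q{\dot x}\ge\ip qx\big(1-\ip xu\big)-\eps^5\ge\frac{\eps^4}4\|\dot x\|^2-\eps^5 .
\]
Integrating over the rest of the phase gives $\int\|\dot x\|^2=O(\eps^2)$. By the Cauchy--Schwarz inequality, the marker travels a length $O(\eps^{3/2})$ in this region.

\subsubsection*{Step 3. Conclusion}
Phase $k$ thus changes the coordinates of a marker other than the $k$-th by $O(\eps^{3/2})$. By induction on $k$, the condition $|h|\le2\eps$ of Step 1 holds at the start of each phase. At the end of the period, all coordinates of the marker of $\pm e_j$ except the $j$-th are $O(\eps^{3/2})$. For $\eps=\eps(d)$ small, it is therefore within distance $\eps$ of $\pm e_j$.

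Hence a prompt can cluster only if one of the $2d$ caps of radius $\eps$ is initially empty. If $c_d$ is the measure of such a cap, this has probability at most $2d(1-c_d)^n\le2d\,e^{-c_dn}$. \qed

\end{document}
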